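# The Compression Phase as the Price of Fast Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosted models have been observed to approach *lossless maximal compression* by a detour: they first absorb information that is irrelevant to the label, and later discard it. We ask whether the detour can be avoided, and at what cost. Consider any booster that computes each score from the previous score and one new weak classifier of edge $\gamma$, and allow its model at most $R$ nats of irrelevant information at any time. We prove that the optimal worst-case number of rounds for coming within $\varepsilon$ of lossless maximal compression is

$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{2\rho(1-\rho)\gamma^2},\qquad \rho=\min\Big\{\frac{R}{\ln(1/\gamma)},\frac12\Big\},$$

as $\gamma,\varepsilon\to0$ and $R\to\infty$. A compression phase is therefore unavoidable at AdaBoost's speed, and its smallest possible size is $(\frac12+o(1))\ln(1/\gamma)$ nats. Keeping it bounded slows boosting by a factor $\Theta(\ln(1/\gamma))$. The proof also gives the sharp constant in the entropy lower bound for the streaming coin problem, and the optimal error exponent for testing a slightly biased coin with a memory of limited entropy.

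## 1 Introduction

A classifier should extract from the features what is needed to predict the label. Nikolaou, Reeve & Brown [1] call a model that extracts all of this and nothing else a *lossless maximal compressor* (LMC). They show that on noiseless data the LMCs are the margin maximizers, up to an invertible transformation. In their experiments boosting typically reaches the LMC point of the information plane in two phases. While the training error falls, the model also collects information that has no bearing on the label. A longer *compression phase* then removes it. Among their directions for future work is the design of algorithms that cross the plane more efficiently.

This raises a basic question. *Must a booster learn irrelevant information in order to learn the label quickly?*

In this paper we show that it must, and we determine the exchange rate. We allow arbitrary reweighting of the examples and arbitrary rules for merging a new weak classifier into the current score. For a given limit on the irrelevant information, we prove a lower bound on the number of rounds and construct a booster that meets it. The leading constants agree whenever the limit tends to infinity, however slowly. The trade-off has a critical point at $\frac12\ln(1/\gamma)$ nats. Above it the limit costs no time to first order, and below it the slowdown is $1/(4\rho(1-\rho))$.

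We know of no earlier result relating the speed of boosting to its path on the information plane. The two phases were first reported for neural networks [2], where their generality is disputed [3], and their link to test error in boosting has recently been re-examined [4]. Without an information limit, the optimal number of rounds is due to Freund [5]. Boosters with general update rules appear as branching programs in [6, 7].

The closest technical work is on the *coin problem*. Braverman, Garg & Woodruff [8] showed that a streaming algorithm which explains a constant fraction of the variance of a sum of $M$ fair bits has total information cost $\Omega(M\log M)$. This was extended to several passes in [9]. Braverman, Garg & Zamir [10] found, up to constant factors, the number of memory bits needed to detect a given bias. Testing with a limited number of states is surveyed in [11], and a broadcast version of the problem is studied in [12]. Bounds of order $\log(1/\gamma)$ cannot answer our question, since the whole trade-off lies in the constant multiplying that logarithm. We start from the information decomposition of [8], obtain its sharp constant, and carry it to vanishing error probabilities. We then match the result against adversarial weak learners.

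## 2 Background

### 2.1 Binary classification & boosting

A training set $\mathcal S$ consists of $n$ pairs $(\mathbf x^i,y^i)\in\mathcal X\times\{-1,1\}$. The *mass* of a set of examples is its size divided by $n$. A *$\gamma$-weak learner* receives a distribution $D$ on the examples and returns $h:\mathcal X\to\{-1,1\}$ with

$$\sum_i D(i)\,y^ih(\mathbf x^i)\ge\gamma .$$

It is otherwise adversarial and may see the whole history of the run. If a weak learner exists then $\mathcal S$ is *noiseless*, meaning that equal feature vectors have equal labels. After $T$ rounds AdaBoost has training error at most $e^{-\gamma^2T/2}$ [13]. Throughout, we write

$$\ell=\ln(1/\gamma),\qquad \sigma^2=1-\gamma^2 .$$

### 2.2 Information theory

Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are measured in nats, and $H_2$ is the binary entropy function. We use the chain rule, data processing and Fano's inequality freely [14]. Let $\mathrm{kl}(\mu,\mu')$ be the divergence between the laws on $\{-1,1\}$ with means $\mu$ and $\mu'$. Its second derivative in $\mu$ is $1/(1-\mu^2)$, so

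$$\mathrm{kl}(\mu,\mu')\ge\frac{(\mu-\mu')^2}{2},\qquad\text{and}\qquad \mathrm{kl}(\mu,\mu')\le\frac{(\mu-\mu')^2}{2\sigma^2}\ \text{ if }|\mu|,|\mu'|\le\gamma. \tag{1}$$

### 2.3 Lossless maximal compression

Let $(X,Y)$ be a uniformly random training example, and put $F=f(X)$ for a model $f:\mathcal X\to[-1,1]$. Following [1], $f$ is *lossless* if $I_{\mathcal S}(F;Y)=I_{\mathcal S}(X;Y)$. It is a *maximal compressor* if $I_{\mathcal S}(F;X)=I_{\mathcal S}(F;Y)$, and an *LMC* if it is both. On noiseless data the two gaps are

$$I_{\mathcal S}(X;Y)-I_{\mathcal S}(F;Y)=H_{\mathcal S}(Y|F),\qquad I_{\mathcal S}(F;X)-I_{\mathcal S}(F;Y)=H_{\mathcal S}(F|Y).$$

## 3 Speed & compression in boosting

### 3.1 An information-theoretic view of training runs

We first specify the algorithms and the quantities to be compared. Proofs that do not follow their statements are given in the Supplementary Material.

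**Definition 1 (Stagewise booster).** A stagewise booster starts from a constant model $f_0$. In round $t$ it chooses a distribution $D_t$, receives $h_t$ from the weak learner, chooses a map $\varphi_t$, and sets

$$f_t(\mathbf x)=\varphi_t\big(f_{t-1}(\mathbf x),h_t(\mathbf x)\big).$$

Both choices may be arbitrary functions of the training set and the history. The *width* is the largest size of the score sets $\mathcal V_0=\{f_0\}$, $\mathcal V_t=\varphi_t(\mathcal V_{t-1}\times\{-1,1\})$.

This covers weighted votes, cascades, top-down decision trees and branching programs. The one restriction is that *the current score is all that the model retains of the earlier votes*. Without it the question would be empty, since a booster could display a constant model until its last round.

Information quantities do not depend on the names of the scores, so we may treat scores as abstract states. States can be merged at the end of any round without using an extra round.

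**Definition 2 (Overshoot).** The *irrelevant information* of a model is $H_{\mathcal S}(F|Y)$. The *overshoot* of a run is $\max_t H_{\mathcal S}(F_t|Y)$.

On the information plane, the overshoot is the greatest horizontal distance of the trajectory from the line of maximal compressors.

**Definition 3 ($\varepsilon$-LMC).** A model is an $\varepsilon$-LMC if $H_{\mathcal S}(Y|F)\le\varepsilon$ and $H_{\mathcal S}(F|Y)\le\varepsilon$.

### 3.2 The exact trade-off

Let $T^*(\gamma,\varepsilon,R)$ be the least $T$ for which some stagewise booster produces an $\varepsilon$-LMC in $T$ rounds with overshoot at most $R$, on every training set and against every $\gamma$-weak learner. Put

$$\rho=\min\Big\{\frac R\ell,\frac12\Big\},\qquad T_0=\frac{\ln(1/\varepsilon)}{2\rho(1-\rho)\gamma^2}.$$

**Theorem 1.** *Let $\gamma\to0$ and $\varepsilon\to0$ at arbitrary relative rates, and let $R\ge1$ vary with them.*

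*(a) $T^*\ge(1-o(1))\,T_0$.*

*(b) If $R\to\infty$, then $T^*=(1+o(1))\,T_0$.*

*(c) If $R\ge7$, then $T^*=O(T_0)$.*

The same law governs exact compression of a dataset of given size, among boosters whose width is too small to memorize its examples.

**Theorem 2.** *Let $n\to\infty$, $\gamma\to0$ and $R\to\infty$, with $1/\gamma=n^{o(1)}$. Among stagewise boosters of width $n^{o(1)}$ and overshoot at most $R$,*

$$(1+o(1))\,\frac{\ln n}{2\rho(1-\rho)\gamma^2}$$

*rounds are necessary and sufficient to guarantee an exact LMC on every training set of size $n$.*

### 3.3 The lower bound: evidence costs entropy

The hardest weak learner imitates independent coin tosses. A *coin chain* consists of a uniform label $Y$, votes $b_1,b_2,\ldots\in\{-1,1\}$ that are i.i.d. with mean $\gamma Y$ given $Y$, and states $G_t=\varphi_t(G_{t-1},b_t)$. Here $G_0$ is constant and the maps $\varphi_t$ are fixed. We write $P_\pm$, $\mathbb E_\pm$ and $H_\pm$ for probability, expectation and entropy given $Y=\pm1$.

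**Lemma 1.** *Let $0\le\gamma<1$. In any coin chain, put $S=\sum_{j\le M}(b_j-\gamma)/\sigma$ and $V=\mathbb E_+\big[\mathbb E_+[S|G_M]^2\big]$. Then*

$$\sum_{t=1}^M H_+(G_t)\ge\frac{\sigma^2}{2}\,V(\ln V-4).$$

In words, *explaining $V$ units of the variance of a sum costs a total entropy of about $\frac12V\ln V$*, however the work is spread over time. For fair bits, a chain that simply counts the last $V$ votes has total entropy $\frac12V\ln V+O(V)$. The constant $\frac12$ is therefore sharp.

Applied to short windows, Lemma 1 limits how fast evidence about the label can accumulate.

**Lemma 2.** *As $\gamma\to0$, uniformly over coin chains and over $t$,*

$$\mathrm{KL}\big(P_+^{G_t}\,\|\,P_-^{G_t}\big)\le(1+o(1))\,\frac{2\gamma^2}{\ell}\sum_{s\le t}H_+(G_s)+O\Big(\frac{\gamma^2t}{\ell^2}\Big)+1 .$$

A single vote carries about $2\gamma^2$ nats of evidence. A state of entropy $\rho\ell$ can thus keep only a fraction $\rho$ of what it is shown.

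**Proposition 1.** *For each $\eta\in(0,1)$ there are $\gamma_0,C>0$ with the following property. If $\gamma\le\gamma_0$, $R\ge1$ and a coin chain has $H(G_t|Y)\le R$ for all $t\le T$, then every prediction of $Y$ from $G_T$ errs with probability at least*

$$\exp\big(-(1+2\eta)\,2\rho(1-\rho)\gamma^2T-C\big).$$

The proof considers vote sequences that look typical of one class for most of the run and turn towards the other class near the end. The chain has kept too little early evidence to classify them reliably.

The next lemma transfers this bound to finite datasets. Its weak learner is of the kind used in Freund's majority-vote game [5].

**Lemma 3.** *Take a $T$-round stagewise booster of width at most $W$, and suppose $v=3WT/n\le\frac12$. There are a training set of size $n$ and a $\gamma$-weak learner such that the coin chain built from the maps $\varphi_t$ of the resulting run satisfies, for all $t\le T$,*

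$$|H_{\mathcal S}(F_t|Y)-H(G_t|Y)|\le\nu,\qquad |H_{\mathcal S}(Y|F_t)-H(Y|G_t)|\le\nu,$$

*where $\nu=2v\ln(2W)+2H_2(v)$.*

### 3.4 The upper bound: examples take turns

Our booster counts votes on only part of the data at any time. It first needs to divide the data into small cells, and the weak learner can be made to do this quickly. The queries are class-balanced, as in top-down tree boosting [15].

**Lemma 4.** *Let $K\ge2$ be an integer and let $0<\delta<1$. Within*

$$T_{\rm split}(K,\delta)=K^2\Big(1+\frac2\gamma\ln\frac{K^2}{\delta}\Big)$$

*rounds, a stagewise booster of width at most $K^2+1$ can partition the training set into cells, one per state. Each cell is either* live, *with mass at most $1/K$, or* retired, *with a predicted label. The wrongly predicted retired examples have total mass at most $\delta$.*

Lay the live cells end to end in $[0,1)$, as intervals whose lengths are their masses. The *offset* $\omega$ of an example is the left endpoint of its cell. For a rate $r$ and an integer step $\Delta$ of order $1/\gamma$, the *gated booster* keeps a counter that starts at $s_0=0$ and follows

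$$s_t=s_{t-1}+h_t(\mathbf x)\,\mathbf 1\{|s_{t-1}|<\theta_t\},\qquad \theta_t=\Delta\Big\lfloor\omega+\frac{r\gamma t}{\Delta}\Big\rfloor. \tag{2}$$

The state is the pair (cell, counter), and the final prediction is the sign of the counter.

A typical example climbs to its threshold and sleeps there until the threshold rises. The offsets stagger these rises, so about a fraction $r$ of the data is awake at any time. An example that falls behind stays awake, which costs little entropy because such examples are rare. Freezing a score at a threshold goes back to Wald [16], and freezing is used in martingale boosting [7]. What is particular to (2) is the slow, staggered rise of the thresholds.

**Proposition 2.** *Fix $\eta\in(0,\frac15]$ and $r\in(0,\frac12]$. There is $C=C(\eta,r)$ such that, for all $\gamma\le\frac12$ and $0<\delta<1$, the gated booster with suitable parameters and distributions $D_t$ outputs a $\pm1$-valued model of training error at most $\delta$. It has overshoot at most $(1+5\eta)r\ell+C$, takes at most*

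$$T=\frac{(1+C\gamma)\,(\ln(1/\delta)+C)}{2(1-\eta)\,r(1-r)\,\gamma^2}$$

*rounds, and has width at most $CT$.*

For very small budgets even the name of the cell is too expensive to store. We then create cells only as they are needed.

**Proposition 3.** *Suppose a booster guarantees a $\pm1$-valued model of training error at most $\delta$ in $T$ rounds, with overshoot at most $R'$ and width at most $W$. For each integer $k\ge2$, another booster guarantees error at most $2\delta$ in $kT+T_{\rm split}(k^2,\delta)$ rounds, with overshoot at most $(k^{-1}+k^{-2})R'+6$ and width at most $W+k^2+4$.*

## 4 Consequences & Analysis

**Fast boosting has two phases.** Suppose a booster takes at most $c\ge1$ times AdaBoost's $2\ln(1/\varepsilon)/\gamma^2$ rounds. By Theorem 1(a), some run has overshoot at least $\big(\frac12(1-\sqrt{1-1/c})-o(1)\big)\ell$. On that run $I_{\mathcal S}(F_t;X)$ starts at zero, rises to at least this level, and ends at no more than $\ln2+\varepsilon$. Table 1 lists the regimes.

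| Permitted overshoot $R$ | Optimal rounds, divided by $2\ln(1/\varepsilon)/\gamma^2$ |
|---|---|
| $R\ge\ell/2$ | $1+o(1)$ |
| $R=\rho\ell$ with $0<\rho<1/2$ | $(1+o(1))/(4\rho(1-\rho))$ |
| $1\ll R\ll\ell$ | $(1+o(1))\,\ell/(4R)$ |
| constant $R\ge7$ | $\Theta(\ell)$ |

*Table 1. The cost of shortening the detour, where $\ell=\ln(1/\gamma)$.*

**Weighted votes take at least twice the necessary detour.** Call a booster *additive* if $f_t$ is an invertible function of $\sum_{s\le t}\alpha_sh_s$, where $\alpha_s\in\mathbb R$ is chosen in round $s$. AdaBoost, before its score is thresholded, is an example.

**Proposition 4.** *Let $\gamma\le\frac12$ and $\varepsilon\le\frac1{60}$. If an additive booster guarantees $H_{\mathcal S}(Y|F_T)\le\varepsilon$, then on some run $H_{\mathcal S}(F_T|Y)\ge(1-\gamma)\ell$, however large $T$ is.*

In the worst case, then, extra rounds of additive boosting do not produce an LMC. Scores have to be merged explicitly.

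**The same law holds for testing a coin.**

**Corollary 1.** *Let $\gamma,\varepsilon\to0$ and $R\to\infty$. The least number of tosses with which a coin chain satisfying $H(G_t|Y)\le R$ throughout can predict $Y$ with error at most $\varepsilon$ is $(1+o(1))T_0$.*

*Proof.* The lower bound is Proposition 1. The constructions behind Theorem 1(b) use only masses and the edge condition, so they apply to the distribution of $(Y,b_1,\dots,b_T)$ with $h_t=b_t$. Their weights in round $t$ depend only on $Y$ and earlier votes. Hence $b_t$ has edge exactly $\gamma$. ∎

## 5 Discussion

We asked whether boosting can reach lossless maximal compression without first collecting irrelevant information. It can stay within a constant number of nats of maximal compression, but this multiplies the number of rounds by a factor of order $\ln(1/\gamma)$. At full speed, about $\frac12\ln(1/\gamma)$ nats are necessary and sufficient. The irrelevant information serves as working memory, in which weak evidence is added up until it is strong enough to be summarized.

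These are worst-case statements about binary weak classifiers and exact scores on the training set. The experiments of [1] use gradient-boosted trees and binned scores on particular datasets. We make no claim about those trajectories or about test error. The leading constant for bounded $R$ remains open, as does the smallest overshoot with which boosting is possible at all. It would also be interesting to find the corresponding trade-off for real-valued weak learners and for more than two classes.

## Supplementary Material

### A. Proofs of the lower bounds

**Proof of Lemma 1.** Work under $P_+$. The variables $\chi_j=(b_j-\gamma)/\sigma$ are independent, with mean $0$ and variance $1$. In particular $V\le M$. We may assume $V\ge1$, as the claim is otherwise trivial.

For $j\le t$, the state $G_t$ is a function of $G_j$ and later votes. Hence $H(G_t|G_{j-1},b_j)=H(G_t|G_j)$. Telescoping gives the decomposition of [8]:

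$$H(G_t)=\sum_{j=1}^tI_{j,t},\qquad I_{j,t}=I(G_t;b_j|G_{j-1})=I(b_j;G_{j-1},G_t).$$

The last equality holds because $b_j$ is independent of $G_{j-1}$. By (1) and the inequality $a^2\ge2a\zeta-\zeta^2$, every function $\zeta$ of $(G_{j-1},G_t)$ satisfies

$$I_{j,t}\ge\frac{\sigma^2}2\,\mathbb E\big[\mathbb E[\chi_j|G_{j-1},G_t]^2\big]\ge\frac{\sigma^2}2\big(2\,\mathbb E[\chi_j\zeta]-\mathbb E[\zeta^2]\big). \tag{3}$$

Let $Z=\mathbb E[S|G_M]$ and $Z_t=\mathbb E[Z|b_1,\dots,b_t]$. The martingale $Z_t$ is a function of $G_t$, and the variances of its increments sum to $V$. Fix a lag $m\le M$. For $1\le j\le M-m+1$, apply (3) with

$$t=j+m-1,\qquad \zeta_j=(Z_t-Z_{j-1})/m .$$

We have $\mathbb E[\chi_j\zeta_j]=\mathbb E[\chi_jZ]/m$ and $\sum_{j\le M}\mathbb E[\chi_jZ]=\mathbb E[SZ]=V$. By Cauchy–Schwarz, the last $m-1$ terms of this sum total at most $\sqrt{mV}$. Therefore

$$\sum_j\mathbb E[\chi_j\zeta_j]\ge\frac{V-\sqrt{mV}}m .$$

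Each martingale increment occurs in at most $m$ of the $\zeta_j$, so $\sum_j\mathbb E[\zeta_j^2]\le V/m$. It follows that

$$\sum_jI_{j,j+m-1}\ge\frac{\sigma^2}2\Big(\frac Vm-2\sqrt{\frac Vm}\Big).$$

Sum over $1\le m\le\lfloor V\rfloor$, using $\sum1/m\ge\ln V$ and $\sum m^{-1/2}\le2\sqrt V$. The remaining $I_{j,t}$ are nonnegative. ∎

**Proof of Lemma 2.** Put $M=\lfloor\gamma^{-2}\ell^{-4}\rfloor$, $a=2\gamma/\sigma$ and $\beta=a^2M\sim4\ell^{-4}$. First consider a chain of length $M$, with the notation of the previous proof. Write $\mathcal H=\sum_{s\le M}H_+(G_s)$.

The likelihood ratio of the votes is

$$\Lambda=\frac{dP_-}{dP_+}=\prod_{j\le M}(1-a\chi_j).$$

Products of distinct $\chi_j$ are orthonormal, so

$$\mathbb E(\Lambda-1+aS)^2=(1+a^2)^M-1-\beta\le\beta^2 .$$

The likelihood ratio of $G_M$ is $\bar\Lambda=\mathbb E[\Lambda|G_M]$. Since $a^2V\le\beta$,

$$\mathbb E(\bar\Lambda-1)^2\le(a\sqrt V+\beta)^2=a^2V+O(\beta^{3/2}).$$

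For $x>0$ we have

$$x-1-\ln x\le\tfrac12(x-1)^2+q(x),\qquad q(x)=\sum_{k\ge3}\frac{(1-x)_+^k}{k}.$$

The function $q$ is convex. Also $q(x)\le|\ln x|^3/3$, because $\frac{d}{dy}q(e^{-y})=(1-e^{-y})^2\le y^2$ for $y\ge0$. Now $\ln\Lambda=-2\operatorname{artanh}(\gamma)\sum_jb_j$, and $\mathbb E|\sum_jb_j|^3=O(M^{3/2})$ since $\gamma^2M\le1$. Jensen's inequality gives $\mathbb Eq(\bar\Lambda)\le\mathbb Eq(\Lambda)=O(\beta^{3/2})$. Hence

$$\mathrm{KL}(P_+^{G_M}\|P_-^{G_M})=\mathbb E[\bar\Lambda-1-\ln\bar\Lambda]\le\tfrac12a^2V+O(\beta^{3/2}).$$

If $V\le\sqrt\beta M$, then $a^2V\le\beta^{3/2}$. Otherwise $\ln V\ge(2-o(1))\ell$, and Lemma 1 gives $V\le(1+o(1))\mathcal H/\ell$. In both cases

$$\mathrm{KL}(P_+^{G_M}\|P_-^{G_M})\le(1+o(1))\,\frac{2\gamma^2}{\ell}\,\mathcal H+O\Big(\frac{\gamma^2M}{\ell^2}\Big). \tag{4}$$

Now cut a general chain into windows of length $M$. By data processing and the chain rule, a window increases the divergence by at most the conditional divergence of its last state given its initial state. Apply (4) for each value of the initial state and average under $P_+$. Conditioning does not increase entropy, so the bound holds with the unconditional entropies $H_+(G_s)$. A final incomplete window adds at most $M\,\mathrm{kl}(\gamma,-\gamma)\le1$. Summing over the windows proves the lemma. ∎

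**Proof of Proposition 1.** Assume $T\ge1$ and put

$$E=2\rho(1-\rho)\gamma^2T,\qquad t=\Big\lfloor\frac{1-2\rho}{1-\rho}\,T\Big\rfloor,\qquad u=T-t\le\frac{\rho T}{1-\rho}+1 .$$

As $H(G_s|Y)$ is the average of $H_+(G_s)$ and $H_-(G_s)$, we may assume by symmetry that $\sum_{s\le t}H_+(G_s)\le Rt$. Then

$$\mathcal D:=\mathrm{KL}(P_+^{G_t}\|P_-^{G_t})\le(1+o(1))\,2\rho\gamma^2t+1 .$$

Indeed, if $\rho=\frac12$ then $t=0$. Otherwise $\rho=R/\ell\ge1/\ell$, and the bound follows from Lemma 2.

Let $\lambda=\ln(P_+^{G_t}/P_-^{G_t})$. Its negative part has $P_+$-mean at most $\mathbb E_+e^{-\lambda}=1$, so its positive part has mean at most $\mathcal D+1$. By Markov's inequality,

$$P_+\big(\lambda\le(1+\eta)(\mathcal D+1)\big)\ge\eta/2 . \tag{5}$$

Define a law $Q$ for $(G_t,b_{t+1},\dots,b_T)$ as follows. Draw $G_t$ from $P_+$, and independently draw i.i.d. votes of mean $\mu=-(1-2\rho)\gamma$. Let $\lambda_\pm$ be the log-likelihood ratio of these $u$ votes under $Q$ against $P_\pm$. Each is a sum of $u$ independent terms of variance at most $(2\gamma/\sigma^2)^2\le9\gamma^2$. By (1) and Chebyshev's inequality, with $Q$-probability at least $\frac12$ we have both

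$$\lambda_+\le\frac{2(1-\rho)^2\gamma^2u}{\sigma^2}+6\gamma\sqrt u,\qquad \lambda_-\le\frac{2\rho^2\gamma^2u}{\sigma^2}+6\gamma\sqrt u . \tag{6}$$

Our choice of $t$ gives

$$2(1-\rho)^2\gamma^2u\le E+1,\qquad 2\rho\gamma^2t+2\rho^2\gamma^2u\le E+1,\qquad \gamma^2u\le2E+1 .$$

The events in (5) and (6) are independent, so they occur together with $Q$-probability at least $\eta/4$. When they do, both $\ln(Q/P_+)=\lambda_+$ and $\ln(Q/P_-)=\lambda+\lambda_-$ are at most

$$(1+\eta+o(1))E+O(1+\sqrt E)\le(1+2\eta)E+C',$$

where $C'$ depends only on $\eta$. A prediction from $G_T$ is a function of $(G_t,b_{t+1},\dots,b_T)$. Summing over the values of this vector, its error is at least

$$\tfrac12\sum\min(P_+,P_-)\ge\tfrac\eta8\,e^{-(1+2\eta)E-C'} .\qquad∎$$

**Proof of Lemma 3.** Take $n$ distinct feature vectors and label $\lceil n/2\rceil$ of them positive. In round $t$, partition the examples by the value of $(f_{t-1}(\mathbf x),y)$. In a part of size $k$, let $h_t$ be correct on the $\lceil(1+\gamma)k/2\rceil$ examples of largest $D_t$-weight and wrong on the others. The correct examples carry at least a fraction $(1+\gamma)/2$ of the weight of each part, so the edge is at least $\gamma$.

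Fix the maps $\varphi_t$ produced by this run. In each round there are at most $2W$ parts, and rounding misplaces less than one example in each. The total variation distance between the laws of $(F_t,Y)$ and $(G_t,Y)$ therefore grows by at most $2W/n$ per round. It starts at no more than $1/(2n)$, so it never exceeds $v$.

Two laws on a set of at most $2W$ points, at distance at most $v\le\frac12$, have entropies within $v\ln(2W)+H_2(v)$ of each other. This is Fano's inequality applied to an optimal coupling. Each conditional entropy in the statement is a joint entropy minus a marginal entropy, which gives the claim. ∎

**Proof of Proposition 4.** Apply Lemma 3 with $W=2^T$, taking $n$ so large that $\nu\le\varepsilon$ and $\nu\le\frac{1-\gamma}2\ln(1+\gamma^2)$. The state $G_T$ is an invertible function of $\sum_s\alpha_sb_s$. Let $k$ be the number of nonzero $\alpha_s$.

The Bayes error from $k$ votes is at least $\frac14\big(\sum\sqrt{P_+P_-}\big)^2=\frac14(1-\gamma^2)^k$. It is at most $H(Y|G_T)\le2\varepsilon$, because $H_2(p)\ge\min(p,1-p)$. Hence

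$$k\ge\frac{\ln(1/(8\varepsilon))}{2\gamma^2}\ge\gamma^{-2}.$$

Given $Y$, generate each vote by copying $Y$ with probability $\gamma$ and tossing a fair coin otherwise. Condition also on which of the $k$ votes are fair, and let $N$ be their number. Erdős [18] proved that a sum of $N$ nonzero reals with independent fair signs takes any given value with probability at most $\binom N{\lfloor N/2\rfloor}2^{-N}$. This is at most $(N+1)^{-1/2}$. By concavity, $\ln(N+1)\ge(N/k)\ln(k+1)$. Therefore

$$H(G_T|Y)\ge\tfrac12\,\mathbb E\ln(N+1)\ge\tfrac{1-\gamma}2\ln(k+1)\ge(1-\gamma)\ell+\nu ,$$

and Lemma 3 completes the proof. ∎

### B. Proofs of the upper bounds

**Proof of Lemma 4.** To *split* a cell of mass $m$, start with the whole cell as the *core* and an empty *pile*. Repeat the following steps.

1. If the pile has mass at least $m/3$, stop. Both core and pile become live cells.
2. If one class has mass at most $\delta/K^2$ in the core, stop. Retire the core with the other label. The pile, if nonempty, becomes a live cell.
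3. Otherwise query the distribution that puts weight $\frac12$ uniformly on each class of the core. The answer $h$ cuts the core in two. Move the lighter part to the pile.

In step 3, let $p$ and $q$ be the fractions of the positive and negative core examples with $h=1$. The edge condition reads $p-q\ge\gamma$, so both $pq$ and $(1-p)(1-q)$ are at most $1-\gamma$. The product of the two class masses in the core thus shrinks by a factor of at least $1-\gamma$ in every round. A split therefore lasts at most $1+2\gamma^{-1}\ln(K^2/\delta)$ rounds. A pile of mass below $m/3$ receives at most half of the remainder, so every resulting live cell has mass at most $2m/3$.

Starting from the whole training set, split live cells until all have mass at most $1/K$. Live cells at depth $i$ are disjoint and have mass at most $(2/3)^i$. So splits occur at no more than $\lceil\log_{3/2}K\rceil\le K$ depths, with fewer than $K$ at each depth. Each of these at most $K^2$ splits adds one state and at most $\delta/K^2$ of error. ∎

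**Proof of Proposition 2.**

*Parameters.* Put

$$\kappa=\frac{\eta^2r\gamma^2}2,\qquad \Gamma=1+\frac{12\gamma^2}\kappa+\frac1{1-e^{-\kappa/(4\gamma^2)}},\qquad \beta=\frac1{\eta^2}\ln\frac\Gamma{\eta r},$$

$$\Delta=\lceil\beta/\gamma\rceil,\qquad K=\lceil2/(\eta r)\rceil .$$

The numbers $\Gamma$, $\beta\ge1$ and $K$ depend only on $\eta$ and $r$. Run Lemma 4 with error $\delta/2$. During this stage the irrelevant information is at most $\ln(K^2+1)$. Then reset the clock and run (2) on the live examples.

For a live example, write $z_t=ys_t$ for its margin and $\tau_t=\omega+r\gamma t/\Delta$. Let $\{\tau_t\}$ denote the fractional part. We have

$$|z_t|\le\theta_t,\qquad r\gamma t\le\theta_t+\Delta. \tag{7}$$

The example is *awake* in round $t$ if $|z_{t-1}|<\theta_t$. Otherwise it is *asleep*, and then $z_t=z_{t-1}=\pm\theta_t$ and $\theta_t=\theta_{t-1}$. Let $J_t=\mathbf 1\{\theta_t>\theta_{t-1}\}$. Define a target margin

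$$c_t=\theta_t-\Delta+\Delta\min\Big(\frac{(1-\eta)\{\tau_t\}}r,\ 1+\eta\Big).$$

As a function of $\tau_t$, this has slope at most $\Delta(1-\eta)/r$. Its jumps are downward, because $(1-\eta)/r\ge1$. Hence $c_t-c_{t-1}\le(1-\eta)\gamma$.

*Potentials.* Define

$$A_t=e^{-2\gamma z_t-\kappa t},\qquad L_t=e^{\eta\gamma(c_t-z_t)}\,\mathbf 1\{z_t<\theta_t\},$$

$$B_t=e^{-2\gamma\Delta-\kappa t+2r(1-r)\gamma^2t}\,\min\big(e^{-2r\gamma z_t},\,e^{-2(1-r)\gamma z_t}\big).$$

Here $B$ will control the error and $L$ the entropy, while $A$ pays for examples that sleep on the wrong side.

Let $\bar{\mathbb E}$ denote the average obtained when $yh_t(\mathbf x)$ is replaced by a random sign $\xi$ of mean $\gamma$, with the past fixed. We claim that every live example satisfies

$$\bar{\mathbb E}A_t\le e^{-\kappa}A_{t-1},\qquad \bar{\mathbb E}(B_t+L_t)\le e^{-\kappa}(B_{t-1}+L_{t-1})+\gamma^2(1+2A_{t-1})+J_t. \tag{8}$$

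*Awake examples.* Hoeffding's lemma gives $\bar{\mathbb E}e^{-\lambda\xi}\le e^{-\lambda\gamma+\lambda^2/2}$. Taking $\lambda=2\gamma$ proves the bound for $A$. For both $\lambda=2r\gamma$ and $\lambda=2(1-r)\gamma$, the exponent equals $-2r(1-r)\gamma^2$. The mean of a minimum is at most the minimum of the means, so $\bar{\mathbb E}B_t\le e^{-\kappa}B_{t-1}$.

For $L$, take $\lambda=\eta\gamma$. If $z_{t-1}<\theta_{t-1}$, then

$$\bar{\mathbb E}L_t\le e^{\eta(1-\eta)\gamma^2-\eta\gamma^2+\eta^2\gamma^2/2}L_{t-1}=e^{-\eta^2\gamma^2/2}L_{t-1}\le e^{-\kappa}L_{t-1}.$$

If $z_{t-1}=\theta_{t-1}$, the threshold has just risen. Then $J_t=1$ and $\{\tau_t\}<r\gamma/\Delta$, so $c_t-z_{t-1}\le(1-\eta)\gamma$. The same computation gives $\bar{\mathbb E}L_t\le1$.

*Sleeping examples.* Here $A_t=e^{-\kappa}A_{t-1}$ and

$$B_t-e^{-\kappa}B_{t-1}=\big(1-e^{-2r(1-r)\gamma^2}\big)B_t\le\gamma^2B_t .$$

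By (7), $2r(1-r)\gamma^2t\le2(1-r)\gamma\theta_t+2\gamma\Delta$. If $z_t=\theta_t$, this gives $B_t\le1$, and also $L_t=0$.

If $z_t=-\theta_t<0$, the same inequality gives $B_t\le A_t$. In this case $\theta_t\ge\Delta$, so $c_t-z_t\le3\theta_t$, and (7) gives $\kappa t\le\gamma\theta_t$. Thus $L_t\le e^{\gamma\theta_t}\le A_t$. Since $L_{t-1}\ge e^{-\eta\gamma^2}L_t$,

$$L_t-e^{-\kappa}L_{t-1}\le(\kappa+\eta\gamma^2)L_t\le\gamma^2A_t .$$

As $A_t\le A_{t-1}$, this proves (8).

*The distributions.* Let $U_t=(8\gamma^2/\kappa)A_t+B_t+L_t$. We have $2\gamma^2A_{t-1}\le\kappa U_{t-1}/4$ and $e^{-\kappa}\le1-\kappa/2$. So (8) yields

$$\bar{\mathbb E}U_t\le(1-\kappa/4)U_{t-1}+\gamma^2+J_t .$$

We turn this into example weights by the drifting-game method [5, 17]. Each potential is nonincreasing in $z_t$. As a function of $\xi=yh_t(\mathbf x)\in\{-1,1\}$, we can therefore write

$$U_t=\bar{\mathbb E}U_t-w_t\,(\xi-\gamma),\qquad w_t=\tfrac12\big(U_t|_{\xi=-1}-U_t|_{\xi=1}\big)\ge0 .$$

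The weight $w_t$ is known before the query. Choose $D_t$ proportional to $w_t$ on the live examples, or arbitrarily if all these weights vanish.

Let $\langle\cdot\rangle$ denote the sum over live examples divided by $n$. The edge condition gives $\langle w_t(\xi-\gamma)\rangle\ge0$, and so

$$\langle U_t\rangle\le(1-\kappa/4)\langle U_{t-1}\rangle+\gamma^2+\langle J_t\rangle .$$

Initially $U_0\le8\gamma^2/\kappa+1$. The rises of any one threshold are at least $\lfloor\Delta/(r\gamma)\rfloor\ge\gamma^{-2}$ rounds apart. Unrolling the recursion and summing two geometric series, we obtain

$$\langle U_t\rangle\le\Gamma\quad\text{for every }t. \tag{9}$$

*Error and time.* If $z_N\le0$, then $B_N\ge\exp\big(-2\gamma\Delta+2(1-\eta)r(1-r)\gamma^2N\big)$. Also $\gamma\Delta\le\beta+1$. By (9), the live examples with $z_N\le0$ have mass at most $\delta/2$ for

$$N=\Big\lceil\frac{\ln(2\Gamma/\delta)+2\beta+2}{2(1-\eta)r(1-r)\gamma^2}\Big\rceil .$$

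After round $N$, merge the states according to their predictions. The total error is at most $\delta$. Adding $T_{\rm split}(K,\delta/2)$ to $N$ gives the stated number of rounds. The width is at most $(K^2+1)(2N+1)$.

*Overshoot.* Fix $t$. Let $d=\theta_t-z_t\ge0$ on live examples and $d=0$ on retired ones.

The live examples with $\{\tau_t\}<r(1+\eta)/(1-\eta)$ have their offsets in at most two intervals, of total length at most $(1+3\eta)r$. Their mass is at most $(1+3\eta)r+2/K\le(1+4\eta)r$.

Every other live example has $c_t=\theta_t+\eta\Delta$. If it has $d>0$, then $L_t\ge e^{\eta^2\beta}=\Gamma/(\eta r)$. By (9), such examples have mass at most $\eta r$. Hence

$$P(d>0)\le(1+5\eta)r .$$

Whenever $d>0$ we also have $L_t\ge e^{\eta\gamma(d-\Delta)}\ge\eta\gamma(d-\Delta)$. So $\gamma\,\mathbb Ed\le\beta+1+\Gamma/\eta$.

Bound the entropy of $d$ by its cross-entropy against the distribution $\pi(0)=\frac12$, $\pi(j)=\frac12(e^\gamma-1)e^{-\gamma j}$ for $j\ge1$. This gives

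$$H_{\mathcal S}(d)\le\ln2+P(d>0)\,\ell+\gamma\,\mathbb Ed .$$

The state is determined by $Y$, the cell and $d$. Therefore

$$H_{\mathcal S}(F_t|Y)\le\ln(K^2+1)+H_{\mathcal S}(d)\le(1+5\eta)r\ell+C .$$

Merging states at the end cannot increase this. ∎

**Proof of Proposition 3.** Run the procedure of Lemma 4 with $K=k^2$ in depth-first order. At most one cell is then waiting at each depth $i\ge1$, and its mass is at most $(2/3)^i$. Merge each retired cell into one of two *finished* states, according to its label. Whenever the search reaches a live cell of mass at most $k^{-2}$, merge it into a single *batch* state.

When the batch reaches mass $1/k$, pause the search and run the given booster on the batch alone. Then merge its two output states into the finished states and resume. Treat any batch left at the end in the same way. There are at most $k$ batches, each of mass at most $k^{-1}+k^{-2}$. This gives the stated error, time and width.

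At any time, let $O$ record which of the following contains the example: one of the two finished states, the batch, the core, the pile, or the waiting cell at depth $i$. Compare with the distribution that gives probability $1/6$ to each of the first five and $2^{-i}/6$ to depth $i$. The cross-entropy bound is

$$H_{\mathcal S}(O)\le\ln6+\ln2\sum_{i\ge1}i\,(2/3)^i=\ln6+6\ln2<6 .$$

Given $O$, the state is constant except on a batch that is being boosted. Hence

$$H_{\mathcal S}(F_t|Y)\le H_{\mathcal S}(O)+H_{\mathcal S}(F_t|O,Y)\le6+(k^{-1}+k^{-2})R' .\qquad∎$$

### C. Proofs of the theorems

**Proof of Theorem 1.** (a) Take a booster that meets the requirements in $T$ rounds. Its width is at most $2^T$. Apply Lemma 3 with $n$ so large that $\nu\le\varepsilon$. The resulting coin chain has $H(G_t|Y)\le(1+\varepsilon)R$, and its Bayes error is at most $H(Y|G_T)\le2\varepsilon$. Replacing $R$ by $(1+\varepsilon)R$ multiplies $\rho(1-\rho)$ by at most $1+\varepsilon$. Proposition 1 gives

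$$\ln\frac1{2\varepsilon}\le(1+2\eta)(1+\varepsilon)\,2\rho(1-\rho)\gamma^2T+C .$$

Since $\eta$ is arbitrary, (a) follows.

For (b) and (c), fix $\eta\le\frac15$ and put $\delta=\varepsilon^{1+\eta}$. By Fano's inequality, a $\pm1$-valued model with error at most $2\delta$ has both conditional entropies at most $H_2(2\delta)$. For small $\varepsilon$ it is therefore an $\varepsilon$-LMC. Whenever we use Proposition 3 we will have $k=O(1/\rho)=O(\ell)$, so that $T_{\rm split}(k^2,\delta)=o(T_0)$.

(b) By passing to subsequences, we may assume that $\rho$ converges to some $\rho_\infty\in[0,\frac12]$.

If $\rho_\infty>0$, use Proposition 2 with $r=\rho_\infty/(1+6\eta)$. The overshoot is eventually at most $\rho\ell\le R$, and the number of rounds is at most $(1+O(\eta)+o(1))T_0$.

If $\rho_\infty=0$, then eventually $R=\rho\ell$. Use Proposition 2 with $r=\eta$, followed by Proposition 3 with $k=\lceil(1+6\eta)\eta/\rho\rceil\to\infty$. The overshoot is at most

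$$\Big(\frac{1+5\eta}{1+6\eta}+o(1)\Big)R+6,$$

which is eventually at most $R$ because $R\to\infty$. The number of rounds is at most

$$(1+o(1))\,\frac{(1+6\eta)\eta}{\rho}\cdot\frac{(1+\eta)\ln(1/\varepsilon)}{2\eta(1-\eta)^2\gamma^2}=(1+O(\eta)+o(1))\,T_0 .$$

Letting $\eta\to0$ and using (a) proves (b).

(c) Use Proposition 2 with $r=\frac12$ and $\eta=\frac15$. Its overshoot is eventually at most $2\ell$. Apply Proposition 3 with $k=\lceil28/\rho\rceil$. The result takes $O(T_0)$ rounds and has overshoot at most $4\ell/k+6\le R/7+6\le R$. ∎

**Proof of Theorem 2.** For sufficiency, use the boosters of Theorem 1(b) with $\varepsilon=1/n$. Their error is at most $2n^{-1-\eta}<1/n$ for large $n$. So the final model equals the label on every example and is an LMC. For fixed $\eta$, the width is polynomial in $1/\gamma$ and $\ln n$. It remains $n^{o(1)}$ if $\eta\to0$ slowly enough.

For necessity, we may assume $T\le\ln n/(2\rho(1-\rho)\gamma^2)$, so that $T=n^{o(1)}$. Lemma 3 then applies with $\nu=n^{-1+o(1)}$. An exact LMC gives a coin chain with $H(G_t|Y)\le R+\nu$ and Bayes error at most $\nu$. By Proposition 1,

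$$(1-o(1))\ln n\le(1+2\eta)(1+\nu)\,2\rho(1-\rho)\gamma^2T+C$$

for every fixed $\eta$, which proves the theorem. ∎
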